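# Sparse Max-Affine Regression in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a global algorithm for estimating a maximum of $k$ affine functions of $d$ covariates from noisy samples, when the slopes are $s$-sparse and affinely independent. Its running time is polynomial in every parameter, including $k$ and the conditioning of the slopes. Earlier global guarantees were exponential in $k$ or in a separation ratio, and assumed Gaussian covariates. The new algorithm needs no initial estimate and allows any known density with smoothness, moment and isoperimetric bounds. It solves a linear least squares problem and reads the pieces off as eigenvectors. The analysis rests on a differential identity that isolates the boundary between any two cells by an operator of order four, whatever the value of $k$. The sample size scales as $s^2\log d$ in general, and as $s\log d$ for monotone models with Gaussian covariates. For Gaussian covariates we also prove a dichotomy. Given the Gram matrix and the intercepts, either $O(s\log d)$ samples suffice in polynomial time, or low-degree methods need nearly $s^2$. The second case occurs only if two pieces have the same slope norm and the same intercept.

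## 1 Introduction

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where

$$
y=f(x)+z,\qquad f(x)=\max_{j\in[k]}\ell_j(x),\qquad \ell_j(x)=\langle a_j,x\rangle+b_j . \tag{1}
$$

Here $k\ge2$, the noise $z$ is centered and independent of $x$, and each slope $a_j$ has at most $s$ nonzero entries. The dense problem is the case $s=d$. The goal is to estimate the vectors $\theta_j=[a_j;b_j]$ up to order. Let $\mathcal C_j$ be the cell on which $\ell_j$ is the largest piece, and put

$$
\pi_{\min}=\min_j\mathbb P(x\in\mathcal C_j),\qquad R=\max_j\|\theta_j\|,\qquad
\kappa=\min_j\operatorname{dist}\big(a_j,\operatorname{aff}\{a_l:l\ne j\}\big).
$$

We assume $\kappa>0$, so the slopes are the vertices of a simplex with least altitude $\kappa$. This is weaker than linear independence.

**Motivation.** Model (1) is the standard parametric form of convex regression [15]. Alternating minimization [10] and gradient methods [13] converge when started near the truth. The difficulty is to find such a starting point.

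Ghosh et al. [10] estimate the span of the slopes and then search a net inside it, at a cost exponential in $k$. Kanj, Kim and Lee [12] adapt this scheme to sparse slopes. They identify the search as a limitation and ask for a provable initialization that avoids it. Their work also leaves a gap in sample size: the local stage is stated for about $s\log d$ samples, while the initialization asks for at least $s^2$.

The algorithm of Gaitonde and Mossel [9] is also exponential in $k$. Zhou [18] recently obtained time $(dk/\epsilon)^{\mathrm{poly}(R/\Delta)}$ under the *uncoveredness* condition

$$
|\langle a_j,a_l\rangle|\le\min(\|a_j\|^2,\|a_l\|^2)-\Delta^2\qquad(j\ne l).
$$

This bound is polynomial only when $R/\Delta$ is bounded. For example, take $a_j=e_1+\dots+e_j$ and $b_j=0$, so that $f$ is the maximum of a Gaussian random walk. Then $\kappa\ge1/\sqrt2$, and $\pi_{\min}\ge1/(2k)$ by the discrete arcsine law. Yet uncoveredness fails, and any common translation of the slopes that restores it has $R/\Delta\gtrsim\sqrt k$.

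| | Covariates | Slopes | Running time |
|---|---|---|---|
| Ghosh et al. [10] | Gaussian | linearly independent | exponential in $k$ |
| Kanj et al. [12] | Gaussian | linearly independent, jointly sparse | exponential in $k$ |
| Gaitonde and Mossel [9] | Gaussian | uncovered, no intercepts | exponential in $k$ |
| Zhou [18] | Gaussian | uncovered | $(dk/\epsilon)^{\mathrm{poly}(R/\Delta)}$ |
| **This paper** | known smooth density | affinely independent | **polynomial in all parameters** |

*Table 1: Global guarantees for max-affine regression.*

**Contributions.** We remove the search, and we characterize when the quadratic dependence on $s$ can be removed as well.

**Global algorithm.** The first result answers the initialization question of [12].

**Theorem 1.1 (Informal).** *For Gaussian covariates, and for other known smooth densities, the parameters can be estimated to accuracy $\epsilon$ in time $\mathrm{poly}(n,d,k)$ from*

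$$n=\mathrm{poly}(k,R,\sigma,1/\kappa,1/\pi_{\min})\,\epsilon^{-2}s^2\log d$$

*samples, where $\sigma$ is the noise level.*

The idea is as follows. By affine independence, the constant $1$ and the partial derivatives of $f$ span all functions that are constant on each cell. Hence $f\,\nabla f$ is a bilinear function of $[x;1]$ and $[\nabla f;1]$. The coefficients of this relation form matrices whose eigenvectors are the pieces. Although $\nabla f$ is unobserved, integration by parts lets us test the relation against smooth functions. The main step, Lemma 2.3, shows that $\mathrm{poly}(k)$ tests determine the coefficients stably.

Several ingredients are classical. Derivatives were averaged through score functions in [16, 14, 11], and Stoker [16] used scores as instrumental variables. Recovering points from multiplication matrices is the eigenvalue method of [2]. Differential relations were used to invert moments in [3] and [19].

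**Variable selection.** The second result concerns the exponent of $s$.

**Theorem 1.2 (Informal).** *Let the covariates be Gaussian. If $f$ is monotone in each variable, Theorem 1.1 holds with $s$ in place of $s^2$. For a fixed Gram matrix and fixed intercepts, either $O(s\log d)$ samples suffice in polynomial time, or degree-$D$ tests need $\Omega(s^2/D^2)$ samples. The first case holds whenever the pairs $(\|a_j\|,b_j)$ are distinct.*

The dichotomy uses the idea of revealing directions one conditional mean at a time, from the theory of multi-index models [17, 6]. The lower bound follows the low-degree calculations in [1, 7]. The new part is the explicit criterion for max-affine models. A related effect of generic shifts appears in [5].

**Paper organization.** Section 2 presents the algorithm and its guarantee. Section 3 treats variable selection, and Section 4 discusses limitations. The proofs are in the appendices.

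**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for moment norms. A semicolon stacks vectors. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Global Analysis of Sparse Max-Affine Regression

### 2.1 Eigenvector Algorithm

Let $p$ be the density of $x$. Define

$$
\bar a=\mathbb E\nabla f(x)=-\mathbb E\big[y\,\nabla p/p\big],\qquad H=\mathbb E\big[y\,\nabla^2p/p\big].
$$

By Lemma B.3, the range of $H$ is the $(k-1)$-dimensional space $V=\operatorname{span}\{a_j-a_l\}$. Let the columns of $U$ be an orthonormal basis of $V$. Put $t=U^\top x$, and let $\partial_m$ be the derivative along the $m$th column. Then

$$
g:=f-\langle\bar a,x\rangle=\max_j\big(\langle c_j,t\rangle+b_j\big),\qquad c_j=U^\top(a_j-\bar a).
$$

Introduce the $k$-vectors

$$
\xi=[t;1],\qquad G=[\nabla_t g;1],\qquad \gamma_j=[c_j;1],\qquad \vartheta_j=[c_j;b_j].
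$$

Let $\Gamma$ and $\Theta$ be the $k\times k$ matrices with columns $\gamma_j$ and $\vartheta_j$. Affine independence makes $\Gamma$ invertible. On $\mathcal C_j$ we have $G=\gamma_j$ and $g=\xi^\top\vartheta_j$. Therefore, almost everywhere,

$$
g\,G_m=\xi^\top W_mG,\qquad W_m=\Theta\operatorname{diag}(\Gamma_{m1},\dots,\Gamma_{mk})\,\Gamma^{-1},\qquad m\in[k]. \tag{2}
$$

For $m<k$, let $N_m$ be $W_m$ with its last row replaced by $e_m^\top$. The matrices $\Theta$ and $\Gamma$ differ only in their last row, and the last row of $\Gamma$ consists of ones. Hence

$$
N_m=\Gamma\operatorname{diag}(\Gamma_{m1},\dots,\Gamma_{mk})\,\Gamma^{-1},\qquad W_k\gamma_j=\vartheta_j. \tag{3}
$$

So it suffices to find the matrices $W_m$. We do this by applying to (2) the linear map

$$
\mathcal M(F)=\Big(\int F\,\partial^\mu(t^\nu p)\,dx\Big)_{|\mu|\le4,\ |\nu|\le4},
$$

where $\mu,\nu$ are multi-indices in $k-1$ variables. This map has at most $k^8$ coordinates.

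The resulting equations can be estimated from data. For $\varphi=\partial^\mu(t^\nu p)$, $\tilde y=y-\langle\bar a,x\rangle$ and $m<k$, integration by parts gives

$$
\int\xi_iG_m\varphi=-\mathbb E\Big[\tilde y\,\frac{\partial_m(\xi_i\varphi)}p\Big],\qquad
\int gG_m\varphi=-\frac12\,\mathbb E\Big[\tilde y^2\,\frac{\partial_m\varphi}p\Big]. \tag{4}
$$

The noise variance drops out because $\int\partial_m\varphi=0$. For $m=k$, the two integrals are $\mathbb E[\xi_i\varphi/p]$ and $\mathbb E[\tilde y\varphi/p]$.

> **Algorithm 1: Eigenvector method**
>
> 1. On half of the data, estimate $\bar a$ and $H$ by thresholded median of means (Lemma B.1). Call the results $\hat a$ and $\hat H$. Let $\hat U$ hold the top $k-1$ eigenvectors of $\hat H$.
> 2. On the other half, estimate $\mathcal M(\xi_iG_m)$ and $\mathcal M(gG_m)$ by median of means, using (4) with $(\hat a,\hat U)$ in place of $(\bar a,U)$.
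> 3. For each $m\in[k]$, let $\hat W_m$ minimize $\big\|\hat{\mathcal M}(gG_m)-\sum_{i,i'}W_{ii'}\hat{\mathcal M}(\xi_iG_{i'})\big\|$ over $W\in\mathbb R^{k\times k}$. Form $\hat N_m$ from $\hat W_m$ for $m<k$.
> 4. Draw $\lceil\log_2(3/\delta)\rceil$ uniform unit vectors $v\in\mathbb R^{k-1}$. Keep the one for which $\sum_m v_m\hat N_m$ has the largest minimum distance between eigenvalues. Let $\hat\gamma_1,\dots,\hat\gamma_k$ be its eigenvectors, scaled to have last entry $1$.
> 5. Set $[\hat c_j;\hat b_j]=\hat W_k\hat\gamma_j$ and output $\hat\theta_j=[\hat a+\hat U\hat c_j;\hat b_j]$.

### 2.2 Theoretical Analysis of the Algorithm

**Assumption 2.1 (Covariates).** The density $p$ is known, positive and of class $C^5$. For some $B\ge1$:

- (a) For all unit vectors $u,u_1,\dots,u_m$ with $m\le5$, we have $\|\langle u,x\rangle\|_{L^{16}}\le B$ and $\|\partial_{u_1}\cdots\partial_{u_m}p/p\|_{L^{16}}\le B$.
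- (b) Cheeger's inequality $\mathbb E|F-\mathbb EF|\le B\int p\,d|\nabla F|$ holds for all $F\in L^1(p)$ of locally bounded variation.

The standard Gaussian satisfies this assumption with an absolute constant $B$. So does a vector of independent logistic variables, since Cheeger's inequality passes to products with a constant loss [4].

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and $\mathbb Ez^4\le\sigma^4$. Let*

$$K\ge\max\{k,\ R,\ B,\ \sigma,\ 1/\kappa,\ 1/\pi_{\min}\}$$

*be known, and let $\epsilon,\delta\in(0,1/2)$. There is an absolute constant $C$ such that, if*

$$n\ge K^C\epsilon^{-2}s^2\log(d/\delta),$$

*then with probability at least $1-\delta$ the output of Algorithm 1 satisfies $\max_j\|\hat\theta_j-\theta_j\|\le\epsilon$ after reordering. The algorithm uses $\mathrm{poly}(n,d,k)$ arithmetic operations and evaluations of derivatives of $p$.*

The theorem rests on the following bound.

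**Lemma 2.3.** *Under the same assumptions, every function $F=\sum_jL_j1_{\mathcal C_j}$ with $L_j=\xi^\top\beta_j$ satisfies*

$$\|\mathcal M(F)\|\ge K^{-C}\max_j\|\beta_j\|.$$

**Remark 2.4.** For standard Gaussian covariates, the coordinates of $\mathcal M(F)$ are correlations of $F$ with polynomials of degree at most $8$. The lemma therefore says that any piecewise affine function on these cells, continuous or not, has inverse polynomial weight in degrees at most $8$. The degree does not grow with $k$.

## 3 Variable Selection from $s\log d$ Samples

In this section $x\sim N(0,I_d)$. The factor $s^2$ in Theorem 2.2 comes only from Step 1, so we replace that step.

### 3.1 Subspace Algorithms

The first replacement uses the mean slope to select variables.

> **Algorithm 2: Screening by the mean slope**
>
> 1. Estimate $\bar a$ by Lemma B.1, and let $S$ be the support of the estimate.
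> 2. On fresh data, average $y(x_Sx_S^\top-I)$ with $y$ clipped to $[-T,T]$. Let $Q$ hold the top $k-1$ eigenvectors, padded with zeros outside $S$.
> 3. On fresh data, estimate $HQ$ by Lemma B.1. Let $\hat U$ hold the left singular vectors of the estimate.

The second replacement builds $A=\operatorname{span}\{a_j\}$ in stages. It has two tuning constants, a degree $D_0$ and a threshold $c_0$.

> **Algorithm 3: Iterated first moments**
>
> 1. Start with an empty matrix $Q$ and repeat the following $k$ times on fresh data. Use Lemma B.1 to estimate the matrix with columns $\mathbb E[q\,x]$, where $q$ runs over the entries of $y^e(Q^\top x)^{\otimes m}$ with $e+m\le D_0$. Replace $Q$ by the left singular vectors with singular value above $c_0$.
> 2. On fresh data, estimate $Q^\top\bar a$ and $Q^\top HQ$. Map these back to $\mathbb R^d$ to get $\hat a$ and $\hat H$, and let $\hat U$ hold the top $k-1$ eigenvectors of $\hat H$.

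### 3.2 Theoretical Analysis of Variable Selection

**Theorem 3.1.** *In the setting of Theorem 2.2, let $\omega\in(0,1]$ be known and put $S_\omega=\{i:|\bar a_i|\ge\omega/\sqrt s\}$. Suppose that $\|v_{S_\omega}\|\ge\omega\|v\|$ for all $v\in V$. With Algorithm 2 as Step 1, the conclusion of Theorem 2.2 holds for*

$$n\ge(K/\omega)^C\epsilon^{-2}s\log(d/\delta).$$

*If $f$ is monotone in each variable, the hypothesis holds with $\omega=1/(4K^3)$.*

For the dichotomy, let $z\sim N(0,\sigma^2)$. The *shape* of a model consists of the Gram matrix of its slopes, its intercepts and $\sigma$. It does not involve $d$ or $s$. Write $P_E$ for the orthogonal projection onto a subspace $E$. Call $E\subseteq A$ *closed* if $\mathbb E[x\mid y,P_Ex]\in E$ almost surely. The space $A$ itself is always closed.

**Theorem 3.2.** *Fix a shape with $\kappa>0$.*

1. *Suppose that $A$ is the only closed subspace. Then there are $D_0,c_0,C_*$, depending only on the shape, with the following property. With Algorithm 3 as Step 1, every $s$-sparse model of this shape is estimated to accuracy $\epsilon$, with probability $1-\delta$, from $C_*\epsilon^{-2}s\log(d/\delta)$ samples in time $C_*\,\mathrm{poly}(n,d)$.*

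2. *Suppose that some $E\ne A$ is closed, and let $4k\le s\le\sqrt d$ and $n\le s^2/(64k^4D^2)$. Then there are two laws $\mathsf P$ and $\mathsf Q$ for the data with the following properties. The law $\mathsf P$ is a mixture of $s$-sparse models of this shape. Under $\mathsf Q$, the last $d-k$ covariates are independent of everything else. Every statistic $\Phi\in L^2(\mathsf Q)$ that is a polynomial of degree at most $D$ in those covariates satisfies*
$$(\mathbb E_{\mathsf P}\Phi-\mathbb E_{\mathsf Q}\Phi)^2\le\frac{2s^2}d\operatorname{Var}_{\mathsf Q}\Phi .$$

3. *Case 1 holds if the pairs $(\|a_j\|,b_j)$ are distinct. Case 2 holds if a nontrivial permutation of the pieces preserves the Gram matrix and the intercepts.*

**Remark 3.3.** By part 3, the rate $s\log d$ holds for all shapes outside a set of codimension two, however the slopes are aligned with the coordinate axes. For $k=2$ the two conditions in part 3 are complementary, and the hard case is sparse phase retrieval plus a linear term. Part 2 shows that, for $d\gg s^2$, low-degree tests cannot even detect that the hidden variables matter. This is the usual low-degree evidence that the exponent $2$ in Theorem 2.2 cannot be lowered.

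## 4 Discussion

For affinely independent slopes, max-affine regression reduces to linear algebra on moments of bounded order. This gives a fully polynomial algorithm, which can stand alone or initialize the local methods of [10, 12, 13].

Several limitations remain.

- Affinely dependent slopes are not covered, and in particular neither is $k>d+1$. Zhou's theorem [18] allows them when $R/\Delta$ is bounded, so neither result contains the other.
- The covariate density must be known.
- The exponent $C$ has not been optimized, and the algorithm has not been tested numerically.
- The constant $C_*$ in Theorem 3.2 is not claimed to be polynomial in $k$.

## Appendix A. Proof of Theorem 2.2

We first analyze Steps 2–5 for an arbitrary accurate input.

**Proposition A.1.** *Fix $\hat a$ and a matrix $\hat U$ with orthonormal columns. Suppose that $\|\hat a-\bar a\|+\|\hat U-U\|\le\eta\le K^{-C_1}$ for some orthonormal basis $U$ of $V$, where $C_1$ is a large absolute constant. Given $C\eta^{-2}\log(k/\delta)$ samples, Steps 2–5 have error at most $K^C\eta$ with probability at least $1-2\delta/3$.*

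*Proof.* **Moments.** By the product rule, each statistic in Step 2 is a sum of boundedly many terms with bounded coefficients. Each term has the form

$$
(y-\langle\hat a,x\rangle)^e\prod_{i=1}^r\langle u_i,x\rangle\cdot\frac{\partial_{u'_1}\cdots\partial_{u'_m}p}p,\qquad e\le2,\quad e+r\le6,\quad m\le5,
$$

where the $u_i$ and $u_i'$ are columns of $\hat U$. We have $\|f\|_{L^{16}}\le kR(B+1)$. Hölder's inequality and the independence of $z$ therefore bound the second moment of each term by $K^C$.

Now replace $(\hat a,\hat U)$ by $(\bar a,U)$, one argument at a time. The same inequality shows that the mean changes by at most $K^C\eta$. By (4) and Lemma B.1, with probability $1-\delta/3$ all estimated vectors are within $K^C\eta$ of $\mathcal M(\xi_iG_m)$ and $\mathcal M(gG_m)$.

**Regression.** The entries of $\Gamma^{-1}[c;1]$ are the barycentric coordinates of $c$ in the simplex with vertices $c_j$. The $j$th coordinate has gradient of norm at most $1/\kappa$, and equals $\mathbb P(\mathcal C_j)$ at $c=0$. Hence $\|\Gamma^{-1}\|$, $\|\Gamma\|$ and $\|W_m\|$ are all at most $K^C$.

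For any matrix $W$, the function $\xi^\top WG$ equals $\xi^\top W\gamma_j$ on $\mathcal C_j$. Lemma 2.3 gives

$$
\|\mathcal M(\xi^\top WG)\|\ge K^{-C}\max_j\|W\gamma_j\|\ge K^{-C}\|W\|_{\rm F}.
$$

Thus the population design matrix of Step 3 has least singular value at least $K^{-C}$. For large $C_1$, so does the estimated one. By (2), the matrix $W_m$ has zero population residual, so its empirical residual is at most $K^C\eta$. The minimizer has no larger a residual. It follows that $\|\hat W_m-W_m\|_{\rm F}\le K^C\eta$.

**Eigenvectors.** By (3), for every unit vector $v$,

$$
\Gamma^{-1}\Big(\sum_mv_m\hat N_m\Big)\Gamma=\operatorname{diag}(\langle v,c_j\rangle)+Z,\qquad\|Z\|\le K^C\eta .
$$

A uniform unit vector in $\mathbb R^{k-1}$ satisfies $\mathbb P(|v_1|\le u)\le u\sqrt k$. Since $\|c_j-c_l\|\ge\kappa$, a union bound shows that the numbers $\langle v,c_j\rangle$ are $\kappa/k^3$-separated with probability at least $1/2$. So some draw in Step 4 has this property with probability $1-\delta/3$.

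By Gershgorin's theorem, the perturbed eigenvalues can be matched to the numbers $\langle v,c_j\rangle$ within $2k^2\|Z\|$. The selected $v$ therefore has true separation at least $\kappa/(2k^3)$. Its Gershgorin discs are disjoint, so each contains exactly one eigenvalue, and that eigenvalue is real.

Let $u$ be a unit eigenvector of $\operatorname{diag}(\langle v,c_j\rangle)+Z$ for the $j$th eigenvalue. The $l$th row of the eigenvalue equation gives $|u_l|\le4k^3\|Z\|/\kappa$ for $l\ne j$. Multiplying by $\Gamma$ and normalizing the last entry yields $\|\hat\gamma_j-\gamma_j\|\le K^C\eta$. The identities $W_k\gamma_j=\vartheta_j$ and $a_j=\bar a+Uc_j$ finish the proof. ∎

*Proof of Theorem 2.2.* Let $J$ be the union of the supports of the slopes, so $|J|\le ks$. The vector $\bar a$ is supported on $J$, and by Lemma B.3 the matrix $H$ is supported on $J\times J$. The statistics that estimate their entries have variance at most $K^C$. By Lemma B.1, with probability $1-\delta/3$,

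$$\|\hat a-\bar a\|+\|\hat H-H\|_{\rm F}\le K^Cs\sqrt{\log(d/\delta)/n}.$$

Lemma B.3 and the Davis–Kahan theorem give a bound of the same form on $\|\hat U-U\|$ for some orthonormal basis $U$ of $V$. Now apply Proposition A.1. Every matrix involved has size $\mathrm{poly}(d,k)$, which gives the running time. ∎

## Appendix B. Auxiliary Lemmas for Theorem 2.2

**Lemma B.1.** *Consider a random array with $N$ entries, each of variance at most $v$. Suppose that at most $r$ entries have nonzero mean. Let $n\ge C\log(2N/\delta)$ and $\lambda=C\sqrt{v\log(2N/\delta)/n}$. With probability $1-\delta$, the entrywise median-of-means estimates all have error at most $\lambda$. On this event, zeroing the estimates of magnitude at most $\lambda$ gives an array that is supported inside the true support and has Frobenius error at most $2\lambda\sqrt r$.*

*Proof.* The first claim is the median-of-means bound [8] with a union bound. After thresholding, an entry with zero mean is set to zero, and any other entry has error at most $2\lambda$. ∎

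Let $\delta_{jl}$ be the surface measure on the common facet of $\mathcal C_j$ and $\mathcal C_l$, divided by $\|a_j-a_l\|$. For $F=\sum_jL_j1_{\mathcal C_j}$ with affine $L_j$, the distributional gradient is

$$
\nabla F=\sum_j1_{\mathcal C_j}\nabla L_j+\sum_{j<l}(L_j-L_l)(a_j-a_l)\,\delta_{jl}. \tag{5}
$$

Let $u$ be the unit normal of that facet. If $h$ is $C^1$ and $h,\partial_uh$ are integrable, integration along normal lines gives

$$
\int|h|\,d\delta_{jl}\le\kappa^{-1}\int|\partial_uh|\,dx. \tag{6}
$$

In particular, $m_{jl}:=\int p\,d\delta_{jl}\le B/\kappa$.

We pair distributions with products of polynomials and derivatives of $p$. To justify this, insert a smooth cutoff $\chi(x/\rho)$ and let $\rho\to\infty$. Assumption 2.1(a) and (6) give dominated convergence.

Let $w_j\in V$ be the gradient of the $j$th barycentric coordinate on the simplex of slopes, and put $D_j=\partial_{w_j}$. Then

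$$
\|w_j\|\le1/\kappa,\qquad D_j(\ell_m-\ell_i)=1_{\{j=m\}}-1_{\{j=i\}}. \tag{7}
$$

Moving along $w_j$ raises piece $j$ relative to the others and preserves all other comparisons.

**Lemma B.2 (Isolating one facet).** *Let $j\ne l$ and $\tau=\ell_j-\ell_l$. If $F=\sum_mL_m1_{\mathcal C_m}$ with each $L_m$ affine in $t$, then*

$$
\tau^3D_j^2D_l^2F=-6\,(L_j-L_l)\,\delta_{jl}. \tag{8}
$$

*If every $L_m$ is constant, then also*

$$
\tau D_jD_lF=(L_j-L_l)\,\delta_{jl}. \tag{9}
$$

**Lemma B.3.** *We have $H=\sum_{j<l}m_{jl}(a_j-a_l)(a_j-a_l)^\top$, and $v^\top Hv\ge K^{-C}$ for every unit vector $v\in V$.*

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma B.2

We treat each term $L_m1_{\mathcal C_m}$ separately. By affine independence, the functions $r_i=\ell_m-\ell_i$ for $i\ne m$ are affine coordinates on $V$. In these coordinates, (7) gives

$$
1_{\mathcal C_m}=\prod_{i\ne m}1_{\{r_i>0\}},\qquad D_i=-\partial_{r_i}\ \ (i\ne m),\qquad D_m=\sum_{i\ne m}\partial_{r_i}.
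$$

Write $\delta_0$ for the Dirac mass in one variable. Recall that $r^a\delta_0^{(a)}=(-1)^aa!\,\delta_0$, and that $r^a\delta_0^{(b)}=0$ for $a>b$. For an affine function $L$,

$$
\partial_r^2\big(L\,1_{\{r>0\}}\big)=L|_{r=0}\,\delta_0'(r)+(\partial_rL)\,\delta_0(r). \tag{10}
$$

*Case $m\notin\{j,l\}$.* By (10), the distribution $D_j^2D_l^2(L_m1_{\mathcal C_m})$ is annihilated by $r_j^2$ and by $r_l^2$. Here $\tau=r_l-r_j$, and every monomial of $\tau^3$ is divisible by $r_j^2$ or $r_l^2$. So this term contributes nothing to (8).

*Case $m=j$.* Here $\tau=r_l$. Put $\Pi=\prod_{i\ne j,l}1_{\{r_i>0\}}$. By (10),

$$
D_l^2(L_j1_{\mathcal C_j})=L_j|_{\tau=0}\,\Pi\,\delta_0'(\tau)+(\partial_\tau L_j)\,\Pi\,\delta_0(\tau).
$$

The operator $D_j$ is $\partial_\tau$ plus derivatives in the other coordinates. After applying $D_j^2$, the only term with three derivatives on $\delta_0$ is $L_j|_{\tau=0}\,\Pi\,\delta_0'''(\tau)$. Multiplication by $\tau^3$ removes all the other terms. Since $\Pi\,\delta_0(\tau)=\delta_{jl}$, what remains is $-6L_j\delta_{jl}$.

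*Case $m=l$.* Exchanging $j$ and $l$ changes the sign of $\tau$, so the contribution is $+6L_l\delta_{jl}$. This proves (8).

For (9), take first $m\notin\{j,l\}$. Then $D_jD_l1_{\mathcal C_m}$ contains the factor $\delta_0(r_j)\delta_0(r_l)$, which $\tau$ annihilates. For $m=j$, the only surviving term is $-\tau\,\delta_0'(\tau)\Pi=\delta_{jl}$. The case $m=l$ gives $-\delta_{jl}$. ∎

### C.2 Proof of Lemma B.3

Integration by parts gives $H=\int f\,\nabla^2p$. The stated formula follows by applying (5) to the partial derivatives of $f$.

By (7), the vectors $w_1,\dots,w_{k-1}$ form the basis of $V$ dual to the vectors $a_j-a_k$. Hence a unit vector $v\in V$ equals $\sum_{j<k}\langle v,a_j-a_k\rangle w_j$, and some coefficient has magnitude at least $\kappa/k$. So $\partial_vf$ takes two values at least $\kappa/k$ apart, each with probability at least $\pi_{\min}$. Cheeger's inequality and Cauchy–Schwarz give

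$$
\frac{\pi_{\min}\kappa}k\le B\sum_{j<l}m_{jl}\,|\langle v,a_j-a_l\rangle|\,\|a_j-a_l\|\le B\sqrt{v^\top Hv}\,\sqrt{\operatorname{tr}H}.
$$

Finally, $\operatorname{tr}H\le2k^2R^2B/\kappa$. ∎

### C.3 Proof of Lemma 2.3

Normalize so that $\max_j\|\beta_j\|=1$, and put $\eta=\|\mathcal M(F)\|$. We may assume $\eta\le1$. We will show that

$$K^{-C}\le\mathbb E|F|\le K^C\sqrt\eta,$$

which proves the lemma.

**Step 1: the jumps of $F$ are small.** Pair (8) with $(L_j-L_l)p$ to get

$$
6\int(L_j-L_l)^2p\,d\delta_{jl}=-\int F\,D_j^2D_l^2\big(\tau^3(L_j-L_l)p\big)\,dx .
$$

The factor $\tau^3(L_j-L_l)$ is a polynomial in $t$ of degree at most $4$, with coefficients at most $K^C$. Each $D_j$ is a combination of the $\partial_m$ with coefficients at most $1/\kappa$. The right side is therefore a combination of coordinates of $\mathcal M(F)$ with coefficients at most $K^C$, and

$$
\int(L_j-L_l)^2p\,d\delta_{jl}\le K^C\eta\qquad\text{for all }j\ne l. \tag{11}
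$$

**Step 2: the slopes of $F$ have small moments.** For $m<k$, let $F_m=\sum_j(\partial_mL_j)1_{\mathcal C_j}$. Let $\varphi$ be either $p$ or one of the functions $D_jD_l\big((\ell_j-\ell_l)p\big)$. By (5),

$$
\int F_m\varphi=-\int F\,\partial_m\varphi-\sum_{i<i'}\partial_m(\ell_i-\ell_{i'})\int(L_i-L_{i'})\,\varphi\,d\delta_{ii'} .
$$

The first term is again a combination of coordinates of $\mathcal M(F)$, so its magnitude is at most $K^C\eta$.

For the other terms, apply (6) to $h=\varphi^2/p$. We have

$$\partial_uh=2(\varphi/p)\,\partial_u\varphi-(\varphi/p)^2\,\partial_up,$$

so Assumption 2.1(a) gives $\int\varphi^2/p\,d\delta_{ii'}\le K^C$. Cauchy–Schwarz and (11) now yield

$$
\Big|\int F_m\varphi\Big|\le K^C\sqrt\eta. \tag{12}
$$

**Step 3: the slopes of $F$ are small.** Taking $\varphi=p$ in (12) gives $|\mathbb EF_m|\le K^C\sqrt\eta$. The function $F_m$ is constant on each cell, so (9) applies to it. Pairing (9) with $p$ and using (12) gives

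$$
|\partial_mL_j-\partial_mL_l|\,m_{jl}\le K^C\sqrt\eta .
$$

By (5), we get $\int p\,d|\nabla F_m|\le K^C\sqrt\eta$. Cheeger's inequality then gives $\mathbb E|F_m|\le K^C\sqrt\eta$.

**Step 4: $F$ is small.** By (5), Step 3, (11) and $m_{jl}\le B/\kappa$,

$$
\int p\,d|\nabla F|\le\sum_m\mathbb E|F_m|+2R\sum_{j<l}\int|L_j-L_l|\,p\,d\delta_{jl}\le K^C\sqrt\eta .
$$

Also $|\mathbb EF|\le\eta$. A second use of Cheeger's inequality gives $\mathbb E|F|\le K^C\sqrt\eta$.

**Step 5: the lower bound.** Choose $j$ with $\|\beta_j\|=1$ and write $L_j=\langle\alpha,t\rangle+\alpha_0$. Put $\rho=\pi_{\min}/(8B)$.

Suppose first that $\|\alpha\|\ge\rho$. The argument for (6) shows that every unit projection of $x$ has density at most $B$. Hence $\mathbb P\big(|L_j|\le\pi_{\min}\rho/(4B)\big)\le\pi_{\min}/2$.

Suppose instead that $\|\alpha\|<\rho$. Then $|\alpha_0|\ge3/4$, and Markov's inequality gives $\mathbb P(|L_j|<1/2)\le4\rho B=\pi_{\min}/2$.

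In both cases $|F|\ge K^{-C}$ on a part of $\mathcal C_j$ of probability at least $\pi_{\min}/2$. Thus $\mathbb E|F|\ge K^{-C}$. ∎

## Appendix D. Proof of Theorem 3.1

Let $\lambda_0\ge K^{-C}$ be the lower bound in Lemma B.3. Each estimate below is made with failure probability at most $\delta/9$. By Lemma B.1, the stated sample size ensures $S_\omega\subseteq S\subseteq J$. The hypothesis on $S_\omega$ then shows that the submatrix $H_{SS}$ has $k-1$ eigenvalues of size at least $\omega^2\lambda_0$.

Put $\eta_0=\omega^2\lambda_0/4$, and let $y_T$ be the clipped response. Clipping changes $\mathbb E[y(xx^\top-I)]$ in spectral norm by at most

$$\sqrt2\,\|y-y_T\|_{L^2}\le\sqrt2\,\|y\|_{L^4}^2/T.$$

This is at most $\eta_0/2$ for $T=K^C/\eta_0$.

For a unit vector $u$, the variable $y_T(\langle u,x\rangle^2-1)$ has subexponential norm at most $CT$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^S$. The sampling error is at most $\eta_0/2$ once $n\ge C(T/\eta_0)^2(ks+\log(1/\delta))$.

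The estimate of $H_{SS}$ thus has spectral error at most $\eta_0$, and Weyl's inequality gives $Q^\top HQ\succeq(\omega^2\lambda_0/2)I$. Consequently $HQ$ has range $V$ and least singular value at least $\omega^2\lambda_0/2$.

The matrix $HQ=\mathbb E[y(xx^\top-I)Q]$ has at most $k^2s$ nonzero entries, each estimated with variance at most $K^C$. Lemma B.1 and Wedin's theorem give

$$\|\hat a-\bar a\|+\|\hat U-U\|\le(K/\omega)^C\sqrt{s\log(d/\delta)/n}$$

for some orthonormal basis $U$ of $V$. Proposition A.1 now applies.

Finally, suppose that $f$ is monotone in each variable. For each $i$, the entries $a_{j,i}$ then share a sign, so $|a_{j,i}|\le|\bar a_i|/\pi_{\min}$. Each slope therefore has norm at most $\omega/\pi_{\min}$ outside $S_\omega$. A unit vector $v\in V$ equals $\sum_{j<k}\langle v,w_j\rangle(a_j-a_k)$. Its norm outside $S_\omega$ is at most $2k\omega/(\kappa\pi_{\min})\le1/2$, and so $\|v_{S_\omega}\|\ge1/2\ge\omega$. ∎

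## Appendix E. Proof of Theorem 3.2

### E.1 Part 1

Let $E_0=\{0\}$, and let $E_{i+1}$ be the span of the vectors $\mathbb E[q(y,P_{E_i}x)\,x]$ over all polynomials $q$. Then $E_i\subseteq E_{i+1}\subseteq A$.

The vector $(y,P_{E_i}x)$ is sub-Gaussian, so polynomials are dense in $L^2$ of its law. Hence $E_{i+1}=E_i$ only if $E_i$ is closed, and it follows that $E_k=A$. Choose $D_0$ so that polynomials of degree at most $D_0$ generate each of these $k$ spans.

For a matrix $Q$ with orthonormal columns, let $M(Q)$ be the population matrix in Algorithm 3. If $Q$ is a basis of $E_i$, then $M(Q)$ has range $E_{i+1}$. By rotation invariance, its singular values depend only on the shape. Let $c_0$ be half the least nonzero singular value over all stages.

For any random variable $h$ we have $\|\mathbb E[hx]\|\le\|h\|_{L^2}$. Therefore $\|M(Q)-M(Q')\|\le C_*\|Q-Q'\|$, where $C_*$ denotes constants that depend only on the shape.

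If the columns of $Q$ are supported on $J$, so are those of $M(Q)$. By Lemma B.1, the estimate of $M(Q)$ is then supported on $J$ and has error at most $C_*\eta$, where $\eta=\sqrt{s\log(d/\delta)/n}$.

Let $\varepsilon_i$ be the distance from the $i$th iterate to the nearest orthonormal basis of $E_i$. For small $\eta$, the threshold $c_0$ selects the correct rank at each stage, and Wedin's theorem gives $\varepsilon_{i+1}\le C_*(\varepsilon_i+\eta)$. Thus $\varepsilon_k\le C_*\eta$.

Both $\bar a$ and the range of $H$ lie in $A$. The last step of Algorithm 3 estimates at most $k^2+k$ numbers, so it returns $\hat a$ and $\hat H$ with error at most $C_*\eta$. Lemma B.3, the Davis–Kahan theorem and Proposition A.1 complete the proof. ∎

### E.2 Part 2

**The two laws.** Put $r=\dim A-\dim E$, $s'=\lfloor s/k\rfloor-1$ and $d'=\lfloor d/k\rfloor-1$. Then $s'\ge s/(2k)$ and $\mu:=s'^2/d'\le s^2/d\le1$.

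The function $f$ depends on $P_Ex$ and on an independent standard Gaussian vector $\zeta\in\mathbb R^r$. Realize $P_Ex$ among the first $k$ covariates. Let $X$ denote the remaining covariates, and choose $r$ disjoint blocks $X^{(1)},\dots,X^{(r)}$ of length $d'$.

Under $\mathsf P$, draw a single vector $w\in\mathbb R^{d'}$ equal to $1/\sqrt{s'}$ on a uniform $s'$-subset and zero elsewhere. Set $\zeta_i=\langle w,X^{(i)}\rangle$ in every sample. The resulting model has the given shape, and its slopes are $s$-sparse.

Under $\mathsf Q$, draw $\zeta$ independently of $X$. The law of $Y=(y,x_1,\dots,x_k)$ is the same under $\mathsf Q$ and for every $w$.

**Hermite expansion.** Expand $\Phi$ in the orthonormal Hermite polynomials $h_\alpha$ of the $n$ copies of $X$, with coefficients depending on the $n$ copies of $Y$. By Cauchy–Schwarz, it suffices to prove

$$
\Lambda:=\sum_{1\le|\alpha|\le D}\big\|\mathbb E_{\mathsf P}[h_\alpha\mid Y_1,\dots,Y_n]\big\|_{L^2}^2\le2\mu .
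$$

Put $\lambda_m=\sum_{|\beta|=m}\|\mathbb E[h_\beta(\zeta)\mid Y]\|_{L^2}^2$. Then $\lambda_0=1$ and $\lambda_m\le k^m$. Also $\lambda_1=0$, because $E$ is closed.

Let $w'$ be an independent copy of $w$, with associated vector $\zeta'$, and let $\rho=\langle w,w'\rangle$. Given $w$ and $w'$, we have $\mathbb E[h_\beta(\zeta)h_{\beta'}(\zeta')]=\rho^{|\beta|}1_{\{\beta=\beta'\}}$. For a single sample, Parseval's identity therefore gives

$$
\sum_{|\alpha|=m}\mathbb E_Y\Big[\mathbb E[h_\alpha(X)\mid Y,w]\;\mathbb E[h_\alpha(X)\mid Y,w']\Big]=\lambda_m\rho^m .
$$

Multiplying over the samples,

$$
\Lambda=\sum_{m=2}^D\mathbb E\rho^m\sum_{m_1+\dots+m_n=m}\ \prod_i\lambda_{m_i}\le\sum_{m=2}^D(2k\sqrt n)^m\,\mathbb E\rho^m .
$$

The inequality holds because a nonzero product has no $m_i$ equal to $1$. It thus has at most $m/2$ nonzero indices, and there are at most $2^mn^{m/2}$ such tuples.

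**The overlap.** The integer $s'\rho$ satisfies $\mathbb P(s'\rho\ge i)\le\mu^i/i!$. Hence

$$\mathbb E(s'\rho)^m\le\mu\sum_{i\ge1}\frac{i^m}{i!}\le e\mu\,m^m,$$

since the series is $e$ times the $m$th Bell number. The bound on $n$ gives $2kD\sqrt n/s'\le1/2$. Therefore $\Lambda\le e\mu/2\le2\mu$. ∎

### E.3 Part 3

**Distinct pairs.** Suppose that the pairs $(\|a_j\|,b_j)$ are distinct and that $E$ is closed. Write $x^\perp$ and $a_j^\perp$ for projections onto $E^\perp$. By closedness and the independence of $z$, for almost every $u\in E$ and every positive integer $\lambda$,

$$
0=\mathbb E\big[x^\perp e^{\lambda f(u+x^\perp)}\big]=\lambda\sum_jq_j(\lambda)\,a_j^\perp . \tag{13}
$$

The second equality is Gaussian integration by parts. Here $q_j(\lambda)$ is the expectation of $e^{\lambda f(u+x^\perp)}$ over the event that $j$ is the first maximizing index. Put

$$Q_j(\lambda)=\mathbb Ee^{\lambda\ell_j(u+x^\perp)}=\exp\big(\lambda^2\|a_j^\perp\|^2/2+\lambda\ell_j(u)\big).$$

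Then $q_j\le Q_j$ and $\sum_jq_j\ge\max_jQ_j$.

For almost every $u$, the pairs $(\|a_j^\perp\|,\ell_j(u))$ are distinct. Otherwise two pieces would agree on all of $E$ and have the same $\|a_j^\perp\|$, so they would have the same intercept and the same norm.

Let $j^*$ be the index of the lexicographically largest pair. As $\lambda\to\infty$, we have $Q_j/Q_{j^*}\to0$ for $j\ne j^*$, and hence $q_{j^*}/Q_{j^*}\to1$. Dividing (13) by $\lambda Q_{j^*}$ gives $a_{j^*}^\perp=0$. This is the longest of the vectors $a_j^\perp$, so all of them vanish and $E=A$.

**Symmetry.** Suppose that a nontrivial permutation preserves the Gram matrix and the intercepts. It induces an orthogonal map $O\ne I$ of $A$ that leaves $f$ unchanged. Let $E\ne A$ be the fixed space of $O$. Applying $O$ preserves the law of $x$ and leaves $(y,P_Ex)$ unchanged. The vector $\mathbb E[x\mid y,P_Ex]\in A$ is therefore fixed by $O$, so $E$ is closed. ∎
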